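# Keep Buying from the Runner-Up: Credible Delegation When Both LLM Providers and Their User Can Cheat

Claude

*Autonomous unpublished manuscript*

## Abstract

Providers of large language models (LLMs) can secretly substitute cheaper models and inflate token counts. Cao et al. showed that a user who makes providers compete over $T$ queries can still obtain the utility of the second-best provider. That guarantee assumes an honest user, although only she can compare the providers and she gains by exaggerating the runner-up. We remove this assumption.

We first prove that, under a fixed token cap, no mechanism that both sides are willing to follow attains the second-best utility. We then give a mechanism in which providers have $\tilde O(\sqrt T)$-dominant strategies and the user gains at most $\tilde O(\sqrt T)$ from any deviation, even if she knows every provider's quality. If the second-best provider is worth $s\ge0$ per query and an answer of maximal length costs $P$, the user asymptotically obtains at least $sP/(s+P)$ per query. This guarantee cannot be raised at any $s$ without being lowered at another, and attaining it requires sending the runner-up an exactly determined share of the traffic.

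The guarantee increases with $P$, because exposure to token inflation is what makes the user believable. With a token cap of order $\sqrt T$, the second-best utility is recovered with loss $\tilde O(\sqrt T)$.

## 1 Introduction

Most users reach LLMs through paid interfaces that hide the computation behind each answer. A provider can serve a smaller model than it advertises, or bill for tokens that add nothing. Cao et al. [6] proposed competition as a defense. Their user tests all providers, tells the best one the score of the runner-up, and gives it the remaining traffic as long as it matches that score.

This creates an opportunity to cheat on the other side. The winner sees neither its rival's answers nor the user's evaluation of them. The user can therefore announce a score just below the winner's own, and the winner's prescribed strategy will deliver it. She gains almost the whole gap between the first-best and second-best utilities. A provider that anticipates this will hide its quality during the tests. Cao et al. list the honesty of the user among the limitations of their work.

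We ask how much competition can protect a user whom the providers do not trust. The answer rests on two features of their model: delegation decisions are public, and a provider can charge for a long, worthless answer. A user can demonstrate that a rival is good by continuing to buy from it, since buying from a rival that has given up is expensive. We determine how much of this evidence is needed and what it costs.

### 1.1 Our Contributions

**A delegation game with a dishonest user.** We make the user a player. A mechanism is *credible* if she cannot gain by departing from it, whatever the providers' types are. This parallels the requirement of dominant strategies for providers. It is also natural here, since a user can learn the types from tests or earlier business.

**Impossibility of the second-best utility.** Under a fixed token cap, every approximately credible and incentive compatible mechanism falls $\Omega(T)$ short of the second-best utility on some instance (Theorem 1).

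**An optimal mechanism.** Our *slow clock* divides traffic equally among the providers that meet a rising utility bar. It needs no messages, bonuses or blind trust phases, and it allows discrete menus of models. Up to $\tilde O(\sqrt T)$, it gives providers dominant strategies (Theorem 2) and is credible (Theorem 3). If the bar starts at $r$ and the second-best provider is worth $s\ge r$, the guarantee per query is

$$G_r(s)=s-\frac{(s-r)^2}{P+s},\qquad\text{so that}\qquad \frac1{G_0(s)}=\frac1s+\frac1P .$$

Theorem 4 shows that each guarantee $G_r$ is Pareto optimal and forces the runner-up's share of the traffic.

**Recovering the second-best utility.** Tightening the token cap strictly weakens this guarantee. If instead the user can raise the cap to order $\sqrt T$, she obtains the second-best utility with loss $\tilde O(\sqrt T)$ (Corollary 1). The best loss bound in [6], which needs a trusted user, is $\tilde O(T^{2/3})$.

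## 2 Related Work

**Auditing and contracting for LLMs.** Audits address model substitution [5, 11] and token billing [8]. Economic approaches include contracts with adaptive evaluation [20] and platforms that learn competitive prices [19]. These works examine the provider's conduct. Our subject is the conduct of the party that runs the mechanism.

**Bandits with strategic arms.** Braverman et al. [4] introduced the second-best benchmark, which Cao et al. [6] brought to LLM services. Ben Yahmed et al. [3] attain it with regret $O(\sqrt{KT\log T})$ using bonus payments. Esmaeili et al. [9] add robustness to behavior out of equilibrium. In all four papers, the principal is trusted to run the announced mechanism.

**Credible auctions.** Akbarpour and Li [1] introduced credibility and observed that a second-price auctioneer can exaggerate the second bid. The optimal ascending auction is credible in their Bayesian sense, but a seller who knows the bidders' values can manipulate it. Our requirement is closer to the strong shill-proofness of Komo et al. [13] and the ex post notions of Zeng [21]. Komo et al. show that the Dutch auction, which lacks dominant strategies, is the only public, revenue-optimal, strongly shill-proof auction. We retain dominant strategies and find the guarantee that remains possible. Requiring optimality at every type profile also follows the idea of belief-free equilibrium [12].

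**Making a bluff costly.** Ferreira and Weinberg [10] deter fake bids with cryptographic commitments and fines, and Chitra et al. [7] add public broadcast. Costly delay disciplines the seller in McAdams and Schwarz [15], and destroyed surplus disciplines a subjective evaluator in MacLeod [14]. Split awards are familiar in procurement [2]. Here the deterrent is the losing provider's own freedom to overbill. Our performance test is Page's cumulative sum test [17], used as a review strategy in the spirit of Radner [18]. Our lower bounds combine Myerson's information-rent argument [16] with a deviation in which the user simulates the rival.

## 3 The Model

### 3.1 The Delegation Game with a Dishonest User

**Interaction.** There are $T$ rounds and $K\ge2$ providers. Provider $i$ has a public price $p_i>0$ per token. In round $t$, the user either selects a provider $d_t$ or skips the query and gets utility zero.

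The selected provider privately chooses an *action*, which is any rule for answering and billing a random prompt. The action generates a reward $v_t\in[0,R]$, a billed length $\ell_t\in[1,L]$ and a nonnegative cost. Given the action, these are independent of the past. As in [6], lengths may be real numbers. The user gets $Y_t=v_t-p_{d_t}\ell_t$, and the provider gets its bill minus its cost. Everyone maximizes expected total utility. Write

$$P=\min_i p_iL,\qquad C=R+\max_i p_iL .$$

**Types.** A provider's private type is its menu of actions, over which it may randomize. An action $\alpha$ has expected user utility $y(\alpha)$ and expected profit $\pi(\alpha)\ge0$. The set of pairs $(y(\alpha),\pi(\alpha))$ is closed. We assume the following.

- **(A1)** There is a *truthful* action, with profit zero. Its expected user utility is denoted $u_i$. Note that $u_i<R$.
- **(A2)** There is a *junk* action, with cost zero, reward zero and length $L$.
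- **(A3)** For some constant $\kappa\ge1$, every action satisfies $\pi(\alpha)\le\kappa\,(u_i-y(\alpha))$.

Junk is the action taken in the blind trust phases of [6], which we assume is worthless to the user. Assumption (A3) bounds what cheating earns in terms of the harm it does. The second hypothesis of the incentive theorem in [6] says that reward minus cost increases with the cost level, which implies (A3) with $\kappa=1$. Our mechanism does not need to know $\kappa$.

**Information.** Delegation decisions are public. The user observes $(v_t,\ell_t)$, and each provider observes at most the outcomes of its own queries. Providers have no channel to one another and share no secrets. Our lower bounds also allow public coins, public announcements by the user, and private messages between the user and each provider.

### 3.2 Goals of Mechanism Design

A *protocol* consists of a mechanism $M$ for the user, which does not depend on the types, and a recommended strategy $S_i$ for each provider, which depends only on that provider's type. Let $U(M,S)$ be the user's expected total utility.

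**Definition 1 (Dominance).** The strategy $S_i$ is *$\varepsilon$-dominant* if, when the user follows $M$, provider $i$ gains at most $\varepsilon$ by deviating, whatever strategies the other providers use.

**Definition 2 (Credibility).** A protocol is *$\varepsilon$-credible* if $U(M',S)\le U(M,S)+\varepsilon$ for every type profile and every user strategy $M'$.

The deviation $M'$ may depend on the types, and it may be visible to the providers. Our lower bounds use a weaker condition on providers than dominance.

**Definition 3 (Stability).** A protocol is *$\varepsilon$-stable* if it is $\varepsilon$-credible and, at every type profile, no provider gains more than $\varepsilon$ by deviating while everyone else follows the protocol.

Let $u_{(1)}\ge u_{(2)}$ be the two largest truthful utilities. The second-best utility is $u_{SB}=Tu_{(2)}$.

## 4 The Slow Clock Mechanism

The mechanism maintains a set $A$ of active providers, a bar $b$, and the number $n$ of remaining queries. A *sweep* sends one query to each active provider. The *ledger* $e_i$ records provider $i$'s shortfall against the bar.

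> **Mechanism 1 (Slow clock).** Input: a reserve $r\in[0,R)$. The mechanism halts as soon as $T$ queries have been used.
>
> 1. Set $\Delta=D\sqrt{2T\ln(KT)}$, $\ \Lambda=K(\Delta+2C)$ and $N=\lfloor\Delta/(P+r)\rfloor+1$.
> 2. Set $A=[K]$, $b=r$, $n=T$, and $e_i=0$ for all $i$.
> 3. For sweeps $m=1,2,\dots$:
>    - (a) Let $a=|A|$. For each $i\in A$ in increasing order, delegate one query to $i$, observe the utility $Y$, and set $e_i\leftarrow\max\{0,e_i+b-Y\}$.
>    - (b) If $m>N$, set $b\leftarrow\min\{R,\ (P+b)\frac{n-1}{n-a}-P\}$.
>    - (c) Set $n\leftarrow n-a$. If $a=1$, go to step 4.
>    - (d) For each $i\in A$ in increasing order, remove $i$ if $e_i>\Delta$ and $|A|\ge2$.
> 4. Set $b^*=\max\{r,\,b-\Lambda/n\}$ and $e=0$.
> 5. While $e\le\Delta$, delegate one query to the survivor and set $e\leftarrow\max\{0,e+b^*-Y\}$. Skip any queries that remain.

The parameter $D$ is defined below, and $D=C$ is always valid.

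**Screening phase.** The bar stays at $r$ during the first $N$ sweeps. This removes the providers that cannot meet the reserve.

**Competition phase.** Apart from the cap at $R$, step 3(b) chooses the next bar $b^+$ so that

$$b-(a-1)P+(n-a)\,b^+=nb. \tag{1}$$

Suppose that only one active provider can still meet the bar. The right side is the user's utility from stopping the clock now. The left side is her utility from bluffing for one more sweep, paying for $a-1$ junk answers, and then stopping. The clock moves at the speed that makes this bluff break even.

**Exclusive phase.** The survivor receives all remaining traffic. Its bar is lowered slightly, because the clock kept rising while the last failure was being detected.

**Recommended strategy.** For $\beta\in[0,u_i]$, let $\alpha_i(\beta)$ be a most profitable action with expected user utility exactly $\beta$. One exists because the provider can mix truthful service with junk. The parameter $D$ is any number such that, under each action $\alpha_i(\beta)$, the utility $Y$ stays within an interval of length $D$.

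A provider reads the public sequence $d_1,\dots,d_t$ by cutting it into maximal strictly increasing runs, which it treats as sweeps. The sequence is *regular* if no query was skipped and the providers in each sweep form a subset of those in the preceding sweep. Mechanism 1 produces regular sequences until it stops delegating. On any regular sequence, the sizes of the completed sweeps determine the current bar $\beta_t$ through steps 3(b), 3(c) and 4. The strategy $S_i$ is:

> When selected, play $\alpha_i(\beta_t)$ if the sequence is regular and $\beta_t\le u_i$. Otherwise play junk.

Thus a provider never relies on a statement by the user.

## 5 Our Results

Complete proofs appear in Appendix A.

### 5.1 Notations

Let $k(s)=|\{i:u_i\ge s\}|$. For $b\ge r$, define $W(b)=b$ if $b>u_{(2)}$, and otherwise

$$W(b)=b+\int_b^{u_{(2)}}\exp\left(-\int_b^y\frac{k(s)}{k(s)-1}\,\frac{ds}{P+s}\right)dy .$$

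Put $V_r=W(r)$ if $u_{(1)}\ge r$, and $V_r=0$ otherwise. When $u_{(2)}\ge r$, the inequality $k/(k-1)\le2$ gives $V_r\ge G_r(u_{(2)})$, with equality for two providers. Our error term is

$$\mathcal E=4\Lambda+KR(N+2)=O\!\left(K\Big(1+\frac{R}{P+r}\Big)\Big(D\sqrt{T\log(KT)}+C\Big)\right).$$

The main lower bounds use a family $\mathcal F_H$ of two-action types with a common price $p$. Fix a good answer with reward $v^*$, length $\ell^*$ and utility $H=v^*-p\ell^*>0$. The truthful action of type $u\in[0,H]$ produces the good answer with probability $(P+u)/(P+H)$. Otherwise it produces an answer identical to junk. In both cases its cost equals its bill. The only other action is junk.

Any $H\in(0,R-p]$ is possible. When $H\le R-P$, we can take $\ell^*=L$. The family is then an instance of the model of [6], with constant length and reward linear in cost, and it satisfies both of that paper's hypotheses.

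### 5.2 Main Results

We begin by showing that no mechanism can repair the second-best guarantee.

**Theorem 1 (Impossibility of the second-best utility).** *Suppose a protocol is $\varepsilon$-stable on $\mathcal F_H$ and satisfies $U\ge u_{SB}-\varepsilon$ at every profile of such types. Then*

$$\varepsilon\ge\frac{PH^2}{92\,(P+H)^2}\,T .$$

*Proof sketch.* When the top two providers tie, the second-best utility leaves them no profit. A weaker runner-up must then receive almost no traffic, or a tied provider would imitate it. But a runner-up with almost no traffic can be simulated by the user at almost no cost.

The obstruction persists when providers have much more freedom.

**Proposition 1.** *Fix $L>1$ and a common price $p<R$. Even if every provider can pad answers freely and can return a costless, worthless answer of length one, no $o(T)$-stable protocol guarantees $u_{SB}-o(T)$.*

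We next establish the incentives of both sides under the slow clock.

**Theorem 2 (Dominant strategies for providers).** *In Mechanism 1, each recommended strategy is $2\kappa\Lambda$-dominant.*

*Proof sketch.* A provider cannot influence the bars it faces, except by being dismissed. The ledger limits its total shortfall and prevents it from saving early surplus for use at later, higher bars.

**Theorem 3 (Credibility and user utility).** *Mechanism 1 with the recommended strategies is $\mathcal E$-credible, and $|U(M,S)-TV_r|\le\mathcal E$ at every type profile. In particular, whenever $u_{(2)}\ge r$,*

$$U(M,S)\ge T\,G_r(u_{(2)})-\mathcal E .$$

*Proof sketch.* We use $nW(b)$ as a potential. Equation (1) was chosen to deter bluffing against one capable provider. Lemma 3 shows that the same speed deters bluffing against any number of them. Following the mechanism collects nearly all of the initial potential.

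The guarantee is exactly optimal, and the traffic sent to the runner-up is unavoidable.

**Theorem 4 (Optimality).** *Fix $K$, $P$, $H$ and $r\in[0,H)$. Consider $o(T)$-stable protocols on $\mathcal F_H$ with $\liminf U/T\ge G_r(u_{(2)})$ at every profile where $u_{(2)}\ge r$. Then, at the profile $(u,s,0,\dots,0)$:*

1. *If $r\le s\le u\le H$, then $U/T\to G_r(s)$.*
2. *If $r\le s<u\le H$, the expected fraction of queries sent to provider 2 tends to*
$$\phi_r(s)=\frac12\left(1-\frac{(P+r)^2}{(P+s)^2}\right).$$
3. *If $u=s<r$, then $\limsup U/T\le0$.*

*Proof sketch.* Credibility bounds the runner-up's traffic from below. Traffic given to a type becomes an information rent for every stronger type. Integrating these constraints shows that, at a tie, the two providers' rents consume everything above $G_r$.

So the guarantee that equals $G_r$ above $r$ and zero below $r$ cannot be improved anywhere on $[0,H]$ without being weakened somewhere else. Different reserves give incomparable guarantees. Moreover, $G_r(s)$ strictly increases with $P$ for $s>r$. By Theorem 4, the guarantee available under a high token cap is unattainable under a lower one. Raising the cap far enough restores the original benchmark.

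**Corollary 1 (The second-best utility without trust).** *Suppose that generated answers have length at most a constant $L_0$, and that providers can pad them up to the cap $L$ without changing cost or reward. Fix $R$, $\kappa$ and the prices, and take $L=\lceil\sqrt T\rceil$, $r=0$ and $D=R+L_0\max_ip_i$. Then, for large $T$ and some $\varepsilon=O(K\sqrt{T\log(KT)})$, the slow clock is $\varepsilon$-credible, has $\varepsilon$-dominant strategies, and satisfies $U\ge u_{SB}-\varepsilon$.*

By Proposition 1, no fixed cap suffices in this setting.

**Remark 1 (Fake providers).** The proofs of Theorems 2 and 3 remain valid if $P$ is replaced by a smaller nonnegative number, provided $P+r>0$. With $P=0$, the credibility bound also covers a user who invents providers that answer nothing and charge nothing. The guarantee is then $2r-r^2/u_{(2)}$.

## 6 Numerical Illustration

The table evaluates the limiting formulas for two providers with $u_{(2)}=0.8$. A trusted user would obtain $0.8$ per query.

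| Maximal bill $P$ | Reserve $r$ | Utility per query | Runner-up's traffic |
|---|---|---|---|
| 1 | 0 | 0.444 | 34.6% |
| 10 | 0 | 0.741 | 7.1% |
| 100 | 0 | 0.794 | 0.8% |
| 1 | 0.6 | 0.778 | 10.5% |

The loss is quadratic in $u_{(2)}-r$, so even a rough lower estimate of the runner-up's quality helps considerably.

## 7 Limitations

First, our notion of credibility is demanding. The impossibility results do not cover a user who only has to be honest on average over a known prior. They also need not hold if providers can authenticate statements to one another. We evaluate deviations from the start of the game and do not claim sequential rationality after every history.

Second, Theorem 4 concerns the worst case over menus and guarantees stated in terms of $u_{(2)}$. Better guarantees may be possible with three or more strong providers, or when every provider is known to have further actions such as short refusals. In the latter case Proposition 1 shows that a linear loss remains, but we have not determined its size.

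Third, as in [6], providers know their own menus, and we exclude side payments.

## 8 Conclusion and Future Work

Competition protects an LLM user even when the providers cannot trust her, but she must demonstrate the competition by buying from the runner-up. The slow clock buys exactly the necessary amount. The resulting loss is $(s-r)^2/(P+s)$ per query, and it vanishes as her exposure to overbilling grows. Natural next questions are the optimal guarantee in markets with many strong providers, and whether several users can make one another credible more cheaply.

## A Proofs

### A.1 Impossibility of the Second-Best Utility

Fix an $\varepsilon$-stable protocol on $\mathcal F_H$, and give providers $3,\dots,K$ type $0$. When providers 1 and 2 have types $(u,s)$, define:

- $Z(u,s)=U/T$;
- $x_i(u,s)$, the expected fraction of queries sent to provider $i$;
- $y_i(u,s)$, the user's expected total utility from provider $i$, divided by $T$;
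- $w_1=ux_1-y_1$ and $w_2=sx_2-y_2$.

Every action of type $u$ satisfies $\pi=\frac{P}{P+u}(u-y)$. Hence $w_1\ge0$, and provider 1 earns $T\frac{P}{P+u}w_1$. The same holds for provider 2. Put $\delta=\varepsilon(P+H)/(PT)$, so that $\delta\ge\varepsilon/T$.

**Lemma 1.** *For all $u,s,s'\in[0,H]$ and $u'\in[u,H]$,*

$$Z(u,s)\le ux_1(u,s)-w_1(u,s)+sx_2(u,s)-w_2(u,s), \tag{2}$$

$$w_1(u',s)\ge w_1(u,s)+(u'-u)\,x_1(u,s)-\delta, \tag{3}$$

$$Z(u,s')\ge Z(u,s)-(P+s)\,x_2(u,s)+w_2(u,s)-\delta. \tag{4}$$

*The same inequalities hold with the two providers exchanged.*

*Proof.* Providers of type $0$ contribute at most zero in expectation, which gives (2).

For (3), let type $u'$ run the strategy of type $u$. Whenever that strategy calls for the truthful action, it plays its own truthful action with probability $(P+u)/(P+u')$ and junk otherwise. The answers then have the same law as those of type $u$, and so does the whole interaction. This deviation earns $T\frac{P}{P+u'}\big(u'x_1(u,s)-y_1(u,s)\big)$. Stability gives (3).

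For (4), let the true profile be $(u,s')$. The user privately simulates a provider 2 of type $s$ that follows its recommended strategy. She runs $M$ with the simulated answers and messages in place of the real ones. Whenever $M$ selects provider 2, she publicly delegates to the real provider 2 and pays its bill.

The real provider 2 has no way to reach the others. Their interaction with the user therefore has the same law as at $(u,s)$, and it gives her $T(Z(u,s)-y_2(u,s))$. Each query to provider 2 gives her at least $-P$. Since $y_2+Px_2=(P+s)x_2-w_2$, credibility gives (4). ∎

**Proof of Theorem 1.** By hypothesis, $Z(u,s)\ge\min\{u,s\}-\delta$. At a tie, (2) gives $w_2(t,t)\le\delta$. Inequality (3) for provider 2 then gives

$$x_2(t,s)\le\frac{2\delta}{t-s}\qquad\text{for }s<t. \tag{5}$$

Apply (4) with $u=H$, $s=3H/4$ and $s'=H/4$. Using (5),

$$Z(H,H/4)\ge\frac{3H}4-8\delta-\frac{8P\delta}{H}.$$

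We now bound the same quantity from above. At $(H/3,H/4)$, inequalities (2) and (5) give $H/4-\delta\le(H/3)x_1+6\delta$. Thus $x_1(H/3,H/4)\ge3/4-21\delta/H$. By (3), $w_1(H,H/4)\ge H/2-15\delta$, and by (2),

$$Z(H,H/4)\le\frac H2+15\delta .$$

The two bounds give $H/4\le23\delta(P+H)/H$. Substituting the value of $\delta$ proves the theorem. ∎

**Limits.** For a sequence of $o(T)$-stable protocols, fix a free ultrafilter on the horizons and replace $Z,x_i,w_i$ by their pointwise limits along it. Inequalities (2)–(4) then hold with $\delta=0$. A bounded sequence that has the same limit along every free ultrafilter converges, so it suffices to study these limits.

**Proof of Proposition 1.** Choose $H>0$ with $H+p\le\min\{R,P\}$. Let type $u\in[0,H]$ produce a useful answer with reward $H+p$, cost $H+p-u$ and length $(H+p-u)/p$. It can also produce a worthless answer of length one at no cost. Either answer may be padded up to $L$.

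Redefine $x_i$ to count only useful answers, and define $w_i$ as before. Now $Tw_i$ is exactly provider $i$'s profit, and (2) holds. So does (3), because a stronger type can reproduce a weaker type's bills by padding. Provider 2 receives at most a fraction $1-x_1$ of the queries, so in the limit the simulation argument gives

$$Z(u,s')\ge Z(u,s)-(P+H)(1-x_1(u,s)). \tag{6}$$

Suppose that $Z(u,s)\ge\min\{u,s\}$ in the limit. As in (5), $x_2(t,s)=0$ for $0<s<t$, and then (2) gives $x_1(t,s)\ge s/t$. Letting $t\downarrow s$ in (3) gives $w_1(H,s)\ge H-s$. Now (2) forces $x_1(H,s)=1$ and $Z(H,s)=s$ for every $s\in(0,H)$. But then (6) gives $Z(H,H/4)\ge Z(H,H/2)$, a contradiction. ∎

### A.2 Properties of the Slow Clock

Write $a_m$, $b_m$ and $n_m$ for the size of sweep $m$, its bar, and the number of queries remaining when it starts. Let $\beta_t$ be the bar in round $t$, which is $b^*$ in the exclusive phase.

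**Lemma 2 (Ledgers).** *Suppose the user follows Mechanism 1.*

1. *A ledger equals the largest suffix sum, possibly empty, of its increments $\beta_t-Y_t$. It is at most $\Delta+C$ after a sweep with $a\ge2$, at most $\Delta+2C$ after the sweep with $a=1$, and at most $\Delta+C$ in the exclusive phase.*
2. *If provider $i$ follows $S_i$, there is an event $\mathcal G_i$ of probability at least $1-1/(KT)$ on which its ledger is at most $\Delta$ after each of its queries with $\beta_t\le u_i$.*

*Proof.* The suffix formula follows by induction. Each increment is at most $C$. A provider whose ledger exceeds $\Delta$ is retained in step 3(d) only if it is the last one. These facts give the three bounds.

For part 2, the variables $X_t=(\beta_t-Y_t)\mathbf 1\{d_t=i,\ \beta_t\le u_i\}$ are martingale differences with conditional range at most $D$. By the Azuma–Hoeffding inequality, their sum over a given interval exceeds $\Delta$ with probability at most $\exp(-2\Delta^2/(TD^2))=(KT)^{-4}$. Let $\mathcal G_i$ be the event that this happens for none of the at most $T^2$ intervals. Bars do not decrease during the life of a ledger. So if $\beta_t\le u_i$, every increment of the current ledger is one of the $X$'s, and the suffix formula applies. ∎

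**Proof of Theorem 2.** Fix provider $i$ and arbitrary strategies for the others. For $y\in[-p_iL,u_i]$, let $\psi(y)$ be the largest profit of an action with expected user utility $y$. Randomization makes $\psi$ concave. It is nonincreasing because junk attains the largest possible profit at the left endpoint. By (A1) and (A3), $\psi(u_i)=0$ and $\psi(y)\le\kappa(u_i-y)$. Setting $\psi(y)=\kappa(u_i-y)$ for $y>u_i$ therefore preserves concavity. Write $\psi^+=\max\{\psi,0\}$.

Consider the *lenient run*, in which the mechanism treats $i$'s ledger as always zero. Its delegation sequence does not depend on $i$'s strategy, because no other provider sees $i$'s answers. Couple it with the real run. The two agree until $i$ is removed or its exclusive phase is terminated, and after that $i$ receives no real queries. Let $\Pi$ be the sum of $\psi^+(\beta_t)$ over $i$'s queries in the lenient run. Then $0\le\Pi\le CT$.

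*Any strategy.* Let $y_t$ be the expected user utility of the action chosen in round $t$. Let $\lambda_t\in[0,\kappa]$ be minus the right derivative of $\psi$ at $\beta_t$. The action's expected profit is at most

$$\psi(y_t)\le\psi^+(\beta_t)+\lambda_t(\beta_t-y_t).$$

Both $\lambda_t$ and the event $d_t=i$ are determined before the answer is drawn. Hence the total expected profit is at most

$$\mathbb E\,\Pi+\mathbb E\sum_{t:d_t=i}\lambda_t(\beta_t-Y_t).$$

During the life of one ledger, $\lambda_t$ is nondecreasing. Summation by parts writes the corresponding sum as a nonnegative combination of suffix sums, with total weight at most $\kappa$. There are at most two ledgers, so by Lemma 2 the profit is at most $\mathbb E\,\Pi+\kappa(2\Delta+3C)$.

*The recommended strategy.* Each query served has expected profit at least $\psi^+(\beta_t)$. On $\mathcal G_i$, the provider serves all of its lenient-run queries that precede the exclusive phase and have $\beta_t\le u_i$. Suppose the lenient run reaches step 4 with values $b$ and $n$. If $b\le u_i$, the provider also serves the whole exclusive phase. If $b>u_i$, that phase contributes to $\Pi$ at most

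$$\kappa n\max\{u_i-b^*,0\}\le\kappa\Lambda .$$

Thus $S_i$ earns at least $\mathbb E\,\Pi-\kappa\Lambda-C$.

The gain from deviating is at most $\kappa(2\Delta+4C)+\kappa\Lambda\le2\kappa\Lambda$. ∎

The next lemma is the key to credibility. It bounds the value of a sweep in which $j$ providers meet the bar and $a-j$ send junk.

**Lemma 3 (Bluffing does not pay).** *The function $W$ is nondecreasing and satisfies $W(b)\ge b$. Let $n>a\ge1$ and $b\ge r$, and let $P+b^+=(P+b)\frac{n-1}{n-a}$. For every integer $j$ with $0\le j\le\min\{a,k(b^+)\}$,*

$$jb-(a-j)P+(n-a)W(b^+)\le nW(b).$$

*Proof.* The function $W$ is continuous and piecewise smooth, and $W(b)\ge b$ by definition. Put $\rho(b)=(P+W(b))/(P+b)\ge1$. For $b<u_{(2)}$ outside a finite set, differentiation gives, with $k=k(b)$,

$$W'(b)=\frac{k}{k-1}(\rho(b)-1),\qquad -(P+b)\rho'(b)=1-\frac{\rho(b)-1}{k-1}. \tag{7}$$

So $W$ is nondecreasing. Since $k(s)\le k$ for $s\ge b$,

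$$W(b)-b\le\int_b^\infty\Big(\frac{P+b}{P+y}\Big)^{k/(k-1)}dy=(k-1)(P+b).$$

Thus $\rho(b)\le k$, and (7) shows that $\rho$ is nonincreasing. Beyond $u_{(2)}$ it equals $1$.

Add $nP$ to both sides of the desired inequality and divide by $P+b$. It becomes

$$(n-1)\big(\rho(b)-\rho(b^+)\big)\ge j-\rho(b).$$

This is immediate if $j\le\rho(b)$. Otherwise $j\ge2$, and $k(s)\ge j$ throughout $[b,b^+]$. On that interval, (7) gives

$$-(P+s)\rho'(s)\ge1-\frac{\rho(b)-1}{j-1}=\frac{j-\rho(b)}{j-1}.$$

Integrating, and using $\ln(1/x)\ge1-x$,

$$\rho(b)-\rho(b^+)\ge\frac{j-\rho(b)}{j-1}\ln\frac{n-1}{n-a}\ge\frac{j-\rho(b)}{j-1}\cdot\frac{a-1}{n-1}.$$

Since $a\ge j$, the lemma follows. ∎

**Proof of Theorem 3.** It suffices to prove that, for every user strategy $M'$,

$$U(M',S)\le TV_r+\Lambda\qquad\text{and}\qquad U(M,S)\ge TV_r-3\Lambda-KR(N+2). \tag{8}$$

*Step 1: deviations by the user.* Against the recommended strategies, the conditional mean of $Y_t$ depends only on $d_1,\dots,d_t$. So we only need to bound the sum of these means along each fixed delegation sequence. If $u_{(1)}<r$, every answer is junk and the sum is at most zero. The same holds if the first query is skipped.

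Otherwise, cut the longest regular prefix into sweeps. Let $m^*$ be its first sweep of size one, or its last sweep if there is none. From the start of sweep $m^*$ onward, every round has mean at most $b_{m^*}$, including skipped and irregular rounds. These rounds contribute at most $n_{m^*}W(b_{m^*})$.

We claim that each sweep $m<m^*$ contributes at most

$$n_mW(b_m)-n_{m+1}W(b_{m+1})+C\big(k(b_m)-k(b_{m+1})\big). \tag{9}$$

If $m\le N$, the bar does not move, and the contribution is at most $a_mr\le a_mW(r)$.

If $m>N$, let $j\le k(b_m)$ be the number of providers in the sweep that meet the bar. The contribution is at most $jb_m-(a_m-j)P$. Replacing $j$ by $j'=\min\{j,k(b_{m+1})\}$ lowers this expression by at most the last term of (9). The cap at $R$ does not change $k(b_{m+1})$, since every $u_i<R$, and it can only lower $W(b_{m+1})$. Lemma 3 applied to $j'$ gives (9).

Summing (9) bounds the total by $TW(r)+KC\le TV_r+\Lambda$.

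*Step 2: utility in terms of bars.* From now on, the user follows $M$. By Lemma 2, on every path,

$$\sum_tY_t\ge\sum_{t\text{ delegated}}\beta_t-2\Lambda. \tag{10}$$

Bars are nonnegative, so (8) follows when $u_{(1)}<r$. Assume $u_{(1)}\ge r$ and work on the event $\mathcal G=\bigcap_i\mathcal G_i$, which has probability at least $1-1/T$. On $\mathcal G$, a provider is removed only after a sweep whose bar exceeds its truthful utility.

*Step 3: every query is delegated.* A provider with $u_i<r$ adds at least $P+r$ to its ledger in each sweep. The best provider remains active during screening, so all such providers are removed by the end of sweep $N$, unless the queries run out first. Hence, if step 4 is reached, the survivor has truthful utility $u\ge r$.

Let $b,n$ be the values at step 4, and suppose $b>u$. Let $m_0$ be the last sweep with bar at most $u$, and let $m_1$ be the sweep of size one. By (1),

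$$n(b-u)\le\sum_{m=m_0}^{m_1-1}n_{m+1}(b_{m+1}-b_m)\le(K-1)\sum_{m=m_0}^{m_1-1}(P+b_m).$$

The term $m=m_0$ of the last sum is at most $C$. In each later sweep, the survivor sends junk and its ledger grows by at least $P+b_m$. By Lemma 2, the remaining terms therefore total at most $\Delta+C$. It follows that $n(b-u)\le\Lambda$.

Thus $b^*\le u$ in all cases, and on $\mathcal G$ the survivor completes the exclusive phase.

*Step 4: the clock rises quickly enough.* Let $b(t)$ be the value of $b$ in round $t$. It differs from $\beta_t$ only in the exclusive phase, so $\sum_t\beta_t\ge\sum_tb(t)-\Lambda$. We show that

$$\sum_tb(t)\ge TW(r)-KR(N+1). \tag{11}$$

This is immediate if $u_{(2)}<r$, because then $W(r)=r$. It is also immediate if $T\le KN$, because $W(r)\le R$. Otherwise put $T_0=T-KN$ and

$$\tau(y)=\exp\left(-\int_r^y\frac{k(s)}{k(s)-1}\frac{ds}{P+s}\right).$$

We claim that $n_m\ge T_0\,\tau(b_m)$ for every sweep $m>N$ with $b_m\le u_{(2)}$. This holds for $m=N+1$. For the inductive step, suppose $b_{m+1}\le u_{(2)}$. The cap at $R$ is then inactive, and $a=a_m\ge k(b_m)\ge2$. With $n=n_m$, Bernoulli's inequality $(1-1/n)^a\ge1-a/n$ gives

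$$\frac{n_{m+1}}{n_m}=\frac{n-a}{n}\ge\Big(\frac{n-a}{n-1}\Big)^{\frac a{a-1}}=\Big(\frac{P+b_m}{P+b_{m+1}}\Big)^{\frac a{a-1}}\ge\frac{\tau(b_{m+1})}{\tau(b_m)} .$$

The last inequality uses $k(s)\le a$ for $s\ge b_m$. This proves the claim.

For $y\in[r,u_{(2)}]$, consider the last sweep with bar at most $y$. It starts with at least two active providers and at least $T_0\tau(y)$ queries left, and it uses at most $K$ queries. So at least $T\tau(y)-K(N+1)$ rounds have $b(t)>y$. Integrating over $y$ and adding $rT$ gives (11).

The complement of $\mathcal G$ reduces the resulting bound on $\mathbb E\sum_t\beta_t$ by at most $R$. Together, (10) and (11) give the second half of (8). ∎

**Proof of Corollary 1.** An action with expected user utility $\beta\ge0$ has expected bill at most $R$. Replace its padding by a constant amount with the same mean. This preserves $y$ and $\pi$, and it is feasible once $L\ge L_0+R/\min_ip_i$. The realized utility then lies in an interval of length $R+p_iL_0$, so the stated $D$ is valid.

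Both $P$ and $C$ are $\Theta(\sqrt T)$. Hence $\Lambda$ and $\mathcal E$ are $O(K\sqrt{T\log(KT)})$. If $u_{(2)}\ge0$, then

$$u_{SB}-TV_0\le\frac{TR^2}{P}=O(\sqrt T).$$

If $u_{(2)}<0$, then $u_{SB}\le0\le TV_0$. Theorems 2 and 3 complete the proof. ∎

### A.3 Optimality of the Guarantee

We use an elementary fact. Suppose that, on an interval starting at $r$, the function $f$ is nondecreasing, $q$ is continuous, and $(c+s)f'(s)-f(s)\ge q(s)$ almost everywhere, where $c+r>0$. Then

$$s\ \longmapsto\ \frac{f(s)}{c+s}-\int_r^s\frac{q(y)}{(c+y)^2}\,dy\quad\text{is nondecreasing.} \tag{12}$$

This follows from the product rule, since the jumps and the singular part of a nondecreasing function contribute nonnegatively.

**Proof of Theorem 4.** Pass to a limit as in Section A.1, so that (2)–(4) hold with $\delta=0$. Write $G=G_r$, $\phi=\phi_r$ and

$$\Phi(s)=\frac{(s-r)^2}{2(P+s)}.$$

Direct calculation gives

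$$\Phi'=\phi,\qquad G(s)=s-2\Phi(s),\qquad (P+s)\phi(s)-\Phi(s)=G(s)-r. \tag{13}$$

Let $\mu_1(u)=\inf_sZ(u,s)$ and $\mu_2(u)=\inf_sZ(s,u)$. At a tie $u\ge r$, the assumed guarantee and (2) give

$$w_1(u,u)+w_2(u,u)\le2\Phi(u). \tag{14}$$

*Step 1: $\mu_1(u)+\mu_2(u)\ge2r$ for $u>r$.* Fix $u>r$ and let $f(s)=w_2(u,s)$. By (3), $f$ is nondecreasing and $f'(s)\ge x_2(u,s)$ almost everywhere. Taking the infimum over $s'$ in (4) gives, for $s\in[r,u]$,

$$(P+s)\,x_2(u,s)-w_2(u,s)\ \ge\ Z(u,s)-\mu_1(u)\ \ge\ G(s)-\mu_1(u). \tag{15}$$

By (12) and (13), the function

$$F_1(s)=\frac{w_2(u,s)-\Phi(s)}{P+s}+(\mu_1(u)-r)\int_r^s\frac{dy}{(P+y)^2}$$

is nondecreasing on $[r,u]$, and $F_1(r)\ge0$. Define $F_2$ by exchanging the providers. Then (14) gives

$$0\le F_1(u)+F_2(u)\le\big(\mu_1(u)+\mu_2(u)-2r\big)\int_r^u\frac{dy}{(P+y)^2}, \tag{16}$$

which proves the claim.

*Step 2: $\mu_i(u)\le r$ for $u>r$.* We treat $i=1$, the other case being symmetric.

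First suppose $r>0$. Put $g(u)=w_1(u,0)+w_2(0,u)$ and $X(u)=x_1(u,0)+x_2(0,u)\le2$. Step 1 and (2) give

$$uX(u)-g(u)\ge2r\qquad\text{for all }u>r.$$

By (3), $g$ is nondecreasing and $g'\ge X$ almost everywhere. Applying (12) with $c=0$ gives $g(u)\ge2(u-r)$. Therefore $X(u)=2$, so $x_1(u,0)=1$ for every $u>r$. Another use of (3), comparing $u$ with types decreasing to $r$, gives $w_1(u,0)\ge u-r$. By (2), $\mu_1(u)\le Z(u,0)\le r$.

Now suppose $r=0$. Let $s\downarrow0$ and put $t=s+s^{3/2}$. By (3) and (14),

$$x_2(t,s)\le\frac{2\Phi(t)}{t-s}\le\frac{t^2}{Ps^{3/2}}\longrightarrow0 .$$

By (2), $x_1(t,s)\ge(G(s)-s\,x_2(t,s))/t$, which tends to $1$. For fixed $u>0$, inequalities (2) and (3) now give

$$\mu_1(u)\le Z(u,s)\le u-(u-t)\,x_1(t,s)\longrightarrow0 .$$

*Step 3: all the inequalities are tight.* Steps 1 and 2 show that $\mu_1(u)=\mu_2(u)=r$ for $u>r$. By (16), both $F_1$ and $F_2$ vanish on $[r,u]$. That is,

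$$w_2(u,s)=w_1(s,u)=\Phi(s)\qquad\text{for }r\le s\le u .$$

For $r\le s<u$, inequality (3) then gives $x_2(u,s)\le\Phi'(s)=\phi(s)$. By (15) and (13),

$$G(s)\le Z(u,s)\le r+(P+s)\,x_2(u,s)-\Phi(s)\le G(s).$$

Hence $Z(u,s)=G(s)$ and $x_2(u,s)=\phi(s)$. At a tie $u>r$, inequality (2) gives $Z(u,u)\le u-2\Phi(u)=G(u)$. It also gives $Z(r,r)\le r=G(r)$. This proves parts 1 and 2.

Finally, let $s<r<u$. By (2) and (3),

$$r=\mu_1(u)\le Z(u,s)\le u-(u-s)\,x_1(s,s).$$

Letting $u\downarrow r$ shows that $x_1(s,s)=0$. Similarly $x_2(s,s)=0$, so $Z(s,s)\le0$ by (2). This proves part 3. ∎
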